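\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\bf (#1):}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf Approximating the Eradication Budget of Polya Contagion Networks is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of minimizing the limiting average infection rate of the infinite-memory Polya network contagion process under a per-step curing budget. The network is connected and undirected, and its $N$ nodes share one constant infection parameter. We show that each network has an eradication budget, which does not depend on the (positive) initial contents of the urns. Above it, some policy drives all super urn proportions to zero almost surely. Below it, no policy drives the average infection rate to zero. This budget can be computed to any fixed relative accuracy in polynomial space. Our main result is that approximating it within a factor $N^c$ is PSPACE-hard, for a small absolute constant $c>0$. We also prove two unconditional lower bounds for a heavily infected initialization and $N^c$ times the eradication budget. On some networks, the infection rate stays close to one for $2^{2^{N^c}}$ steps under every policy. On others, it stays close to one forever under every time-invariant allocation. The networks that we construct have unbounded degree.
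\end{abstract}

\begin{IEEEkeywords}
Network epidemics; interacting Polya urns; optimal curing; monotone control systems; pebble games; hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

A basic question in the control of network epidemics is how much curing is needed to remove an infection, and where it should be spent; see the survey~\cite{NPP}. For the Susceptible-Infected-Susceptible (SIS) model there are useful answers. The cheapest static allocation that stabilizes the mean-field dynamics solves a geometric program~\cite{PZEJP}. For the stochastic model on bounded-degree graphs, a dynamic policy succeeds quickly with a budget of the order of the CutWidth plus $\log N$~\cite{DOT1}, and a matching lower bound holds when the CutWidth is linear in $N$~\cite{DOT2}. The CutWidth can be approximated efficiently within a polylogarithmic factor~\cite{LR}.

The Polya network contagion process of Hayhoe, Alajaji and Gharesifard~\cite{HAG1} describes infection with memory. Each node has an urn of red and black balls, samples from the pooled urns of its neighbourhood, and reinforces the colour that it sees. The same authors posed the problem of minimizing the limiting average infection rate under a budget on the black balls offered at each step~\cite[Problem~3.1]{HAG2}. They obtained supermartingale conditions that need not respect the budget, and a gradient method for a convex one-step proxy. Harrington, Alajaji and Gharesifard~\cite{HAG3,HAG4} proved that a two-player game on this proxy has a Nash equilibrium. In~\cite{HAG4} they also showed that outer nodes can be ignored when the urns are initialized, and they proposed curing heuristics that target inner nodes or dominating sets. These works turn to proxies because the original problem appears to be difficult. They leave open whether it really is, and whether a tractable method can come close to the budget that an optimal policy needs.

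In this paper we address the original problem, with a common constant infection parameter. We first prove that the possibility of eradication has a sharp threshold $\B^*(\G)$, which depends only on the network $\G$. It is the threshold of a deterministic reachability problem, and it can be approximated in polynomial space (Theorem~\ref{thm:threshold}). We then prove our main result (Theorem~\ref{thm:main}). For an absolute constant $c>0$, it is PSPACE-complete to distinguish two cases: a budget $\B$ eradicates the infection almost surely, or, from a heavily infected initialization, every policy with budget $N^c\B$ leaves the infection rate at $1-N^{-c}$ or more at all times. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently computable centrality, eigenvalue or convex relaxation approximates $\B^*$ within $N^c$ on all networks. With the same initialization and the same factor of extra budget, curing can take doubly exponential time, and all time-invariant allocations can fail (Theorem~\ref{thm:unconditional}). The exponent $c$ is small, and we do not try to optimize it.

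The source of the difficulty is that curing resources offered to a node are lost whenever it draws red. A hub surrounded by infection cannot be treated effectively, while a hub in a healthy region protects that region cheaply. On a star this already makes inner node targeting worse than optimal by a factor of order at least $\sqrt N$ (Proposition~\ref{prop:star}). In general, it allows us to force the controller to play a pebble game in which each pebble needs continual support from others.

The PSPACE-completeness of classical pebble games is due to Lingas~\cite{Lin} and to Gilbert, Lengauer and Tarjan~\cite{GLT}, and hardness of additive approximation is proved in~\cite{CLNV,DL}. Our game is different, and its support requirement is what yields a polynomial multiplicative gap. The use of codes to create gaps in PSPACE-hard problems appears in work on reconfiguration~\cite{HO,GKMRW}, and our encoding is a variant of the superimposed code of Kautz and Singleton~\cite{KS}. The passage from urns to differential equations follows the method of stochastic approximation~\cite{Ben}, and the monotonicity that we use is a deterministic counterpart of the coupling in~\cite[Lemma~3]{HAG4}.

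Section~\ref{sec:model} describes the process and the associated deterministic systems. Section~\ref{sec:budget} establishes the threshold. Section~\ref{sec:networks} constructs networks from pebble games, and Section~\ref{sec:hardness} derives the hardness results. Section~\ref{sec:conclusion} concludes the paper.

\section{Polya Network Contagion}\label{sec:model}

Inequalities between vectors are coordinatewise. We write $\circ$ for the coordinatewise product, $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\psi(x,y)=x/(x+y)$.

\subsection{The Process and the Curing Problem}

Let $\G=(V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes. Let $\N_i'$ consist of $i$ and its neighbours, and let $A_{ij}=1$ if $j\in\N_i'$ and $A_{ij}=0$ otherwise. After $n$ steps, urn $i$ holds $R_{i,n}$ red and $B_{i,n}$ black balls. An \emph{initialization} is a choice of $R_{i,0}=R_i>0$ and $B_{i,0}=B_i>0$. The proportion of red balls in the super urn of $i$ is
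\[
S_{i,n}=\psi\Big(\sum_{j\in\N_i'}R_{j,n},\ \sum_{j\in\N_i'}B_{j,n}\Big).
\]
Given the past, the draws $Z_{i,n}\in\{0,1\}$ are independent, and $Z_{i,n}=1$ (red) with probability $S_{i,n-1}$. Urn $i$ then receives $\Delta_{r,i}(n)$ red balls if $Z_{i,n}=1$, and $\Delta_{b,i}(n)$ black balls otherwise. As in~\cite{HAG4}, these amounts are real. We assume throughout that all infection parameters equal one constant, which we scale to $\Delta_{r,i}(n)=1$.

A \emph{policy with budget $\B$} chooses $\Delta_b(n)\ge0$ with $\sum_i\Delta_{b,i}(n)\le\B$ before the $n$th draw. It may use the whole history and may be randomized. The average infection rate is $\tI_n=\frac1N\sum_i\Pr(Z_{i,n}=1)$.

\begin{problem}\longthmtitle{Infinite Horizon Delta-Curing~\cite{HAG2}}\label{pb}
Find $J(\B)=\inf\limsup_{n\to\infty}\tI_n$, where the infimum is over all policies with budget $\B$.
\end{problem}

A policy \emph{eradicates} the infection if $S_n\to0$ almost surely (a.s.). In that case $\tI_n\to0$.

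\subsection{Deterministic Systems}

A \emph{control with budget $\B$} is a measurable function $\beta(t)\ge0$ with $\|\beta(t)\|_1\le\B$. Given also a measurable $s(t)\in[0,1]^N$, a curve $(r,b)$ in $[0,1]^N\times\mathbb R_{\ge0}^N$ is \emph{driven by $(s,\beta)$} if
\begin{equation}\label{eq:curve}
\dot r=s-r,\qquad \dot b=\beta\circ(\one-s)-b .
\end{equation}
If it starts at $(\one,0)$, then $\|b\|_1\le\B$ at all times. Every such curve satisfies
\begin{equation}\label{eq:decay}
r(t+t')\ge e^{-t'}r(t),\qquad b(t+t')\ge e^{-t'}b(t)\qquad(t'\ge0).
\end{equation}
For $\xi\in\mathbb R$, the \emph{$\xi$-system} is~\eqref{eq:curve} with $s=s^\xi(r,b)$, where
\[
s_i^\xi(r,b)=\psi\big(((Ar)_i-\xi)_+,\ ((Ab)_i+\xi)_+\big).
\]
A positive $\xi$ favours the controller. The map $s^\xi$ is locally Lipschitz; for $\xi=0$ we only use it where $r>0$.

Write $(r,b)\preceq(r',b')$ if $r\le r'$ and $b\ge b'$. We use the comparison theorem for cooperative systems~\cite{Smi,AS} in the following form. Let $\varphi(r,b)\in[0,1]^N$ be locally Lipschitz, nondecreasing in $r$ and nonincreasing in $b$, as is each $s^\xi$. Let $x$ and $x'$ be driven by $(s,\beta)$ and $(s',\beta')$, where $s\le\varphi(x)$, $s'\ge\varphi(x')$ and $\beta\ge\beta'$. If $x\preceq x'$ initially, then $x\preceq x'$ at all later times.

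To relate these systems to the urns, fix an integer $\nu\ge1$ and let $n(t)=\lfloor\nu e^t-\nu\rfloor$. The \emph{smoothed process} is the curve $(r,b)$ that starts at $(\one,0)$ and is driven by $s(t)=S_{n(t)}$ and $\beta(t)=\Delta_b(n(t)+1)$. The controller can compute it from the history.

\begin{lemma}\label{lma:track}
Fix a policy with budget $\B$ and $\xi>0$. Almost surely,
\begin{equation}\label{eq:track}
s^{\xi}(r(t),b(t))\le s(t)\le s^{-\xi}(r(t),b(t))
\end{equation}
for all large $t$. Let $C_\nu=\max_i(|R_i-\nu|+B_i)+\B+1$. If $\nu\ge2NC_\nu/\xi$, then~\eqref{eq:track} holds for all $t\ge0$, except on an event of probability at most
\[
4N\sum_{k\ge\nu}\exp\Big(-\frac{\xi^2k}{8N^2(\B+1)^2}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Integrating~\eqref{eq:curve} shows that each of $R_{i,n}-\nu e^tr_i(t)$ and $B_{i,n}-\nu e^tb_i(t)$, with $n=n(t)$, is within $C_\nu$ of the $n$th term of a martingale. These $2N$ martingales start at zero and have increments bounded by $\B+1$. If all the differences are at most $\xi\nu e^t/N$ in absolute value, then~\eqref{eq:track} holds. By Azuma's inequality, each martingale exceeds $\xi(\nu+n)/(2N)$ in absolute value at step $n$ with probability at most $2\exp(-\xi^2(\nu+n)/(8N^2(\B+1)^2))$. The two claims follow from the Borel--Cantelli lemma and a union bound.
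\end{IEEEproof}

\section{The Eradication Budget}\label{sec:budget}

\begin{definition}
For $\xi>0$, a budget $\B$ is \emph{$\xi$-feasible} if some control with budget $\B$ steers the $\xi$-system from $(\one,0)$ to a state with $\|r\|_\infty\le\xi$. The \emph{eradication budget} $\B^*=\B^*(\G)$ is the infimum of the budgets that are $\xi$-feasible for every $\xi>0$.
\end{definition}

We have $1\le\B^*\le N$. Indeed, if $\B<1$ and $\xi$ is small, then $s_i^\xi\ge(r_i-\xi)/(r_i+\B)>r_i$ when $r_i=(1-\B)/2$, so $r_i$ never falls below this value. If $\beta=\theta\one$ with $\theta>1$, then at time one the $\xi$-system is below $(y\one,\theta(1-y)\one)$ in the order $\preceq$, for some $y<1$. From that state the $0$-system keeps the same form, with $\dot y=\psi(y,\theta(1-y))-y$, and so $r\to0$ by comparison.

\subsection{Necessity}

\begin{proposition}\label{prop:nec}
If $J(\B)=0$ for some initialization, then $\B$ is $\xi$-feasible for every $\xi>0$.
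\end{proposition}

\begin{IEEEproof}
Let $\Omega_\nu$ be the event that all draws in the first $\nu$ steps are red. No black balls are added on this event, so its probability $q>0$ does not depend on the policy. Condition on $\Omega_\nu$ and restart the process from the initialization $(R_i+\nu,B_i)$. Now $C_\nu$ does not depend on $\nu$. We may therefore fix $\nu$ such that, under every policy with budget $\B$, \eqref{eq:track} holds for all $t$ with conditional probability at least $1/2$.

Choose a policy with $\limsup\tI_n<q\xi/(4N)$. As $r$ is a running average of $s$, we have $\mathbb E[\|r(t)\|_1\mid\Omega_\nu]<\xi/4$ for some $t$. By Markov's inequality, some sample path satisfies both~\eqref{eq:track} and $\|r(t)\|_1\le\xi$. By comparison, the control realized on this path shows that $\B$ is $\xi$-feasible.
\end{IEEEproof}

\subsection{Sufficiency}

The converse must be quantitative, since an algorithm can test only one value of $\xi$. Fix $\B\ge1$ and $0<\eps\le1/10$, and put
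\begin{gather*}
\lambda=\frac{\eps}{22N^3\B},\qquad \gamma=\lambda^N,\qquad L=\frac{\ln(e/\gamma)}{\eps},\qquad
\rho_0=\frac{\eps^2\gamma}{4N^2}\Big(\frac{\eps\gamma}{2}\Big)^{N^2/\eps},\\
\rho=\rho_0e^{-L-1},\qquad a=\frac{\eps\gamma}{4N},\qquad a_1=\frac{a^2\gamma\rho}{8N},\qquad \xi_0=\frac{\eps\gamma a_1}{2}.
\end{gather*}
Note that $\ln(1/\xi_0)$ is bounded by a polynomial in $N$, $\B$ and $1/\eps$. We first show that each colour spreads over the network in unit time.

\begin{lemma}\label{lma:spread}
Let $0<y\le1$.
\begin{enumerate}
\item[(a)] In the $\xi$-system started at $(\one,0)$, with budget $\B$ and $0<\xi\le\gamma y$, if $\|r(t)\|_\infty\ge y$ then $r(t+1)\ge\gamma y\one$.
\item[(b)] In the $0$-system with $\beta\ge(\eps/N)\one$, if $\|b(t)\|_\infty\ge y$ then $b(t+1)\ge\gamma y\one$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $i\in\N_j'$. If $r_j(t')\ge y'\ge2e\xi$, then~\eqref{eq:decay} gives $s_i^\xi\ge y'/(4eN\B)$ on $[t',t'+1/N]$. Since $1-e^{-1/N}\ge1/(2N)$, we get $r_i(t'+1/N)\ge\lambda y'$. Similarly, if $b_j(t')\ge y'$ and $y'\le1$, then $1-s_i^0\ge y'/(2eN)$ on this interval, and $b_i(t'+1/N)\ge\lambda y'$. In each case, $N$ repetitions reach every node.
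\end{IEEEproof}

\begin{proposition}\label{prop:suf}
If $\B$ is $\xi$-feasible for some $0<\xi\le\xi_0$, then from every initialization some policy with budget $(1+\eps)^6\B$ eradicates the infection.
\end{proposition}

\begin{IEEEproof}
Let $(r,b)$, with control $\beta$, be a solution that shows feasibility, and let $T$ be the first time at which $\|r\|_\infty=\rho$. By~\eqref{eq:decay} and Lemma~\ref{lma:spread}(a), we have $T>L+1$ and
\[
r\ge\gamma\rho\one\ \text{ on }[0,T],\qquad r\le\rho_0\one\ \text{ on }[T-L-1,T].
\]
Since $\xi\le\eps\gamma\rho/2$, it follows that
\begin{equation}\label{eq:redslack}
(Ar)_i-\xi\ge(Ar)_i/(1+\eps)\qquad\text{on }[0,T].
\end{equation}

\emph{Step 1: a constant allocation that holds a healthy state.}
On the interval $\mathcal J=[T-L-1,T-1]$ we have $s_i^\xi\ge(Ar)_i/D_i$, where $D_i=(1+\eps)((Ab)_i+\eps/N)$. For a nonzero vector $v\ge0$, let $\mu_i=v_i(Av)_i$ and $Q=\sum_i\mu_i=v^TAv$. We use an inequality of Friedland--Karlin type~\cite{FK}:
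\[
\sum_iv_i\sqrt{\mu_i(Ar)_i/r_i}\ \ge\ \sum_{i,j}A_{ij}\sqrt{v_i^3v_jr_j/r_i}\ \ge\ Q.
\]
The first step is Cauchy--Schwarz, and the second pairs the terms $(i,j)$ and $(j,i)$. Another application of Cauchy--Schwarz gives
\[
\frac{d}{dt}\sum_i\mu_i\ln r_i\ \ge\ \frac{Q^2}{\sum_iv_i^2D_i}-Q\qquad\text{on }\mathcal J.
\]
As $r(T-1)\le e\rho\one$, each $\ln r_i$ increases over $\mathcal J$ by at most $\ln(e/\gamma)=\eps L$. Let $\bar b$ be the average of $b$ over $\mathcal J$, and let $b^*=(1+\eps)^3(\bar b+(\eps/N)\one)$, so that $\|b^*\|_1\le(1+\eps)^4\B$. Integration and Jensen's inequality yield
\begin{equation}\label{eq:form}
(1+\eps)\,v^TAv\le\sum_iv_i^2(Ab^*)_i\qquad(v\ge0).
\end{equation}

Taking $v=\one$ shows that $d:=\min_i|\N_i'|\le(1+\eps)^3\B$; let $i_0$ attain this minimum. Taking $v=e_i$ shows that $\|\bar b\|_1\ge1/2$, so $\|b(T_1)\|_\infty\ge1/(2N)$ for some $T_1\in\mathcal J$. Finally, the Perron--Frobenius theorem gives $u>0$ with $\|u\|_\infty=1$ and
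\begin{equation}\label{eq:perron}
(1+\eps)(Au)_i\le(Ab^*)_iu_i .
\end{equation}
Entries of $u$ at adjacent nodes have ratio at most $2\B$, and hence $u\ge\gamma\one$. Define
\[
\beta^*=(1+2\eps)b^*,\qquad \T=\{(r,b): r\le(\eps/4)u,\ b\ge b^*\}.
\]

\emph{Step 2: steering the $0$-system from $(\one,\eps e_{i_0})$ to the interior of $\T$.}
Denote its state by $(\tilde r,\tilde b)$. We use three phases, each with budget at most $(1+\eps)^6\B$.

First apply $(d+\eps)e_{i_0}+(\eps/N)\one$ for two time units. This keeps $\tilde b_{i_0}\ge\eps$. By Lemma~\ref{lma:spread}(b), $\tilde b\ge\eps\gamma\one$ during the second unit, and so $\tilde r\le(1-a)\one$ at its end.

Let $T_0$ be the last time in $[0,T_1]$ with $\|b\|_\infty\le a_1$. On $[(T_0-\ln(2/a))_+,T_0]$, \eqref{eq:decay} gives $\|b\|_\infty\le2a_1/a$, and therefore
\[
1-s_i^\xi(r,b)\le\frac{2Na_1/a+\xi}{\gamma\rho}\le\frac a2 .
\]
Thus $r(T_0)\ge(1-a)\one$. Shift time so that the first phase ends at $T_0$. At that time,
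\begin{equation}\label{eq:shadow}
(\tilde r,\tilde b)\preceq(r,(1+\eps)^2b).
\end{equation}

In the second phase, apply $(1+\eps)^2\beta(t)+(\eps/N)\one$ on $[T_0,T_1+1]$. Let
\[
\varphi_i(r,b)=\psi\big((Ar)_i,\max\{(Ab)_i,\gamma a_1\}\big).
\]
Considering the cases $\xi\le\eps(Ab)_i$ and $\xi>\eps(Ab)_i$, we find
\[
(1+\eps)((Ab)_i+\xi)\le\max\{(1+\eps)^2(Ab)_i,\gamma a_1\}.
\]
With~\eqref{eq:redslack}, this gives $\varphi(r,(1+\eps)^2b)\le s^\xi(r,b)$. Also, $s^0(\tilde r,\tilde b)=\varphi(\tilde r,\tilde b)$ whenever $\tilde b\ge\gamma a_1\one$. By comparison, \eqref{eq:shadow} persists as long as $\tilde b\ge\gamma a_1\one$. This bound holds for the first unit of time, by the first phase and Lemma~\ref{lma:spread}(b). While~\eqref{eq:shadow} holds, we have $\|\tilde b\|_\infty\ge\|b\|_\infty\ge a_1$, and the lemma extends the bound by another unit. So~\eqref{eq:shadow} holds throughout the phase. At time $T_1+1$ we obtain $\tilde r\le\rho_0\one$ and, by the choice of $T_1$ and the lemma, $\tilde b\ge(\eps\gamma/N)\one$.

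In the third phase, reset time to zero and apply $\beta^*$ until time $\ln(2/\eps)$. As long as $s^0\le(\eps/2)\one$,
\[
\tilde b_i(t)\ge e^{-t}\eps\gamma/N+(1-e^{-t})(1+\eps)b_i^*\ge(\eps/N)(\gamma e^{-t}+1-e^{-t}).
\]
The growth rate of $\ln\|\tilde r\|_\infty$ is at most $N/\min_i\tilde b_i$, whose integral over the phase is at most $(N^2/\eps)\ln(2/(\eps\gamma))$. Hence $\|\tilde r\|_\infty\le\eps^2\gamma/(4N^2)$ and $s^0\le(\eps/4)\one$, so the condition on $s^0$ never fails. At the end, $\tilde b>b^*$ and $\tilde r<(\eps/4)u$ in every coordinate. By continuous dependence on the control, a continuous control with the same budget also reaches the interior of $\T$.

\emph{Step 3: the policy.}
From now on, $(r,b)$ is the smoothed process with $\nu=1$. The policy makes repeated attempts, each with three stages:
\begin{enumerate}
\item[(i)] Offer $d+2\eps$ to $i_0$ until $b_{i_0}\ge\eps$ at a draw time.
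\item[(ii)] Follow the continuous control of Step 2, sampled at the draw times.
\item[(iii)] Use $\beta^*$ for as long as $(r,b)$ stays in $\T$. If it is ever outside $\T$ during this stage, begin a new attempt.
\end{enumerate}

Stage (i) ends a.s. To see this, suppose that it continues forever. Let $Y_n=B_{i_0,n}$, and let $\hat Y_n=(n+1)b_{i_0}(\ln(n+1))$ be its compensator. For large $n$ we have $\hat Y_n<\eps(n+1)$ and
\[
\hat Y_{n+1}-\hat Y_n\ge\frac{(d+2\eps)Y_n}{Y_n+dn+\sum_jR_j}.
\]
Since $Y_n\ge B_{i_0}>0$, we get $\hat Y_n\to\infty$. L\'evy's extension of the Borel--Cantelli lemma~\cite[Theorem~12.15]{Wil} then gives $Y_n/\hat Y_n\to1$ a.s. It follows that eventually $\hat Y_{n+1}\ge(1+\theta/n)\hat Y_n$ for some $\theta>1$, which contradicts the linear bound on $\hat Y_n$.

Stage (ii) starts from a state below $(\one,\eps e_{i_0})$ in the order $\preceq$. By Lemma~\ref{lma:track}, a.s., for every $\zeta>0$ we eventually have $s\le s^{-\zeta}(r,b)$. The spacing of the draw times $\ln(n+1)$ tends to zero. As $\zeta$ and this spacing tend to zero, the solution of the $(-\zeta)$-system with the sampled control converges to the solution of Step 2. By comparison, every sufficiently late stage (ii) ends in $\T$.

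In stage (iii), let $\Theta=\max_ir_i/u_i$. At late times, \eqref{eq:perron} gives, within $\T$,
\begin{equation}\label{eq:trap}
s_i\le\frac{(Ar)_i+\zeta}{(Ab^*)_i}\le\Big(\frac{\Theta}{1+\eps}+\frac{N\zeta}{\eps\gamma}\Big)u_i .
\end{equation}
For small $\zeta$ this is less than $\eps u_i/4$, and then $\dot b\ge(1+\eps)b^*-b$. So the curve cannot leave $\T$. Hence there are a.s.\ finitely many attempts, and the last one remains in $\T$. By~\eqref{eq:trap}, $\limsup\Theta$ is at most a constant multiple of $\zeta$. Since $\zeta$ is arbitrary, $\Theta\to0$ and $S_n\to0$.
\end{IEEEproof}

\subsection{Computation in Polynomial Space}

\begin{lemma}\label{lma:test}
There is a polynomial-space test which, given $\G$, a rational $\B\ge1$ and the reciprocal $\zeta$ of a positive integer, both in binary, accepts if $\B$ is $\zeta$-feasible, and accepts only if $\B$ is $3\zeta$-feasible.
\end{lemma}

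\begin{IEEEproof}
Let $\eta=\zeta/(8N\lceil\B\rceil)$, $\delta=\eta\zeta/(8N)$ and $h=-\ln(1-\eta)\le2\eta$. Consider the grid of mesh $\delta$ in $[0,1]^N\times[0,\B]^N$. Draw an arc from $(r,b)$ to $(r',b')$ if, with $\hat s=s^{2\zeta}(r,b)$, some $\beta\ge0$ with $\|\beta\|_1\le\B$ satisfies
\[
r'\ge(1-\eta)r+\eta\hat s-2\delta\one,\qquad b'\le(1-\eta)b+\eta\beta\circ(\one-\hat s)+2\delta\one .
\]
The least $\beta\ge0$ satisfying the last inequality is explicit, so arcs are recognized in polynomial time. The test accepts if a point with $\|r\|_\infty\le2\zeta$ is reachable from $(\one,0)$. By Savitch's theorem~\cite{AB}, this takes polynomial space.

In time $h$, each coordinate of a curve from $(\one,0)$ with budget $\B$ moves by at most $\zeta/(4N)$. Sample a solution of the $\zeta$-system at the times $kh$ and round down to the grid. During each step, $s^\zeta$ is at least the value $\hat s$ at the preceding grid point. Consecutive grid points are therefore joined by arcs, with $\beta$ a weighted average of the control. This proves the first claim.

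Conversely, given a path $(r_k,b_k)$, drive a curve $(\tilde r,\tilde b)$ from $(\one,0)$ by the corresponding constants $(\hat s_k,\beta_k)$ on $[kh,(k+1)h)$. By induction, $\tilde r(kh)\le r_k+(2\delta/\eta)\one$ and $\tilde b(kh)\ge b_k-(2\delta/\eta)\one$. Hence $\hat s_k\ge s^{3\zeta}(\tilde r,\tilde b)$ throughout the step. Comparison proves the second claim.
\end{IEEEproof}

\begin{theorem}\longthmtitle{Threshold for Eradication}\label{thm:threshold}
Let $\G$ be a connected network with unit infection parameters, and fix any initialization. If $\B>\B^*(\G)$, then some policy with budget $\B$ eradicates the infection. If $\B<\B^*(\G)$, then $J(\B)>0$. Moreover, $\B^*(\G)$ can be approximated within a factor $1+\eps$ in space polynomial in $N$ and $1/\eps$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:suf}, applied to a budget between $\B^*$ and $\B$ with $\eps$ small. The second is Proposition~\ref{prop:nec}. For the third, apply Lemma~\ref{lma:test} to $\B=1,1+\eps,1+2\eps,\dots$, each time with a $\zeta\le\xi_0/3$ that has polynomially many bits. The first accepted value satisfies $\B\le\B^*+\eps$. By Propositions~\ref{prop:suf} and~\ref{prop:nec}, it also satisfies $\B^*\le(1+\eps)^6\B$. Rescaling $\eps$ completes the proof.
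\end{IEEEproof}

\section{Networks that Simulate Pebble Games}\label{sec:networks}

We will use repeatedly that, in the $\xi$-system with $\xi>0$, a node with $(Ar)_i\le D$ and a constant allocation $\beta_i>D>0$ satisfies
\begin{equation}\label{eq:charge}
\dot b_i\ge\beta_i\frac{b_i+\xi}{b_i+\xi+D}-b_i>0\qquad\text{whenever }0\le b_i\le\beta_i-D .
\end{equation}
Thus $b_i$ reaches $\beta_i-D$ in finite time and does not fall below it again.

\subsection{Inner Node Targeting on a Star}

The basic mechanism is visible on a star. Its centre is its only inner node in the sense of~\cite{HAG4}, since the neighbourhood of each leaf is nested in that of the centre.

\begin{proposition}\label{prop:star}
The star with $N\ge3$ nodes has $\B^*\le8\sqrt N+2$. No policy with budget $\B<N$ that treats only the centre has $\tI_n\to0$.
\end{proposition}

\begin{IEEEproof}
In the $\xi$-system, give $4\sqrt N+2$ to one leaf and $4\sqrt N$ to the centre $o$. By~\eqref{eq:charge}, eventually $(Ab)_o\ge4\sqrt N$, and so $y=\liminf b_o>0$. Every leaf has $\limsup r_i\le2/y$. Hence $y\ge16N/(4\sqrt N+1+2N/y)$, which gives $y\ge2.8\sqrt N$. Eventually $\dot r\le Ar/(2.5\sqrt N)-r$. As the spectral radius of $A$ is $1+\sqrt{N-1}$, we get $r\to0$.

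If only $o$ is treated and $\B<N$, choose $0<\delta<1/4$ with $\B<N(1-\delta)$. For small $\xi$, the $\xi$-system started at $(\one,0)$ cannot leave the set $\{r\ge(1-\delta)\one,\ b_o\le\delta\}$, because $1-s_i^\xi\le(\delta+\xi)/(|\N_i'|(1-\delta))$ there. But if $\tI_n\to0$, the proof of Proposition~\ref{prop:nec} gives a control supported on $o$ that leaves this set.
\end{IEEEproof}

\subsection{Rule Systems and Their Networks}

\begin{definition}
A \emph{rule system} consists of a finite set $\I$ of items with positive integer weights $w_v$, a goal $\star\in\I$, and rules $Q\to v$ with premises $Q\subseteq\I$ and conclusion $v\in\I$. For $P\subseteq\I$, let $w(P)=\sum_{v\in P}w_v$, and let $\Gamma(P)$ be the set of conclusions of rules whose premises lie in $P$. We call $P$ \emph{supported} if $P\subseteq\Gamma(P)$.

A \emph{play} is a sequence $P_0=\emptyset,P_1,\dots,P_k$ with $P_{j+1}\subseteq\Gamma(P_j)$. Its \emph{cost} is $\max_jw(P_j)$, and it \emph{wins in $k$ steps} if $\star\in P_k$. It is \emph{strict} if every $P_j$ is supported, and each step either adds one item or passes to a subset.
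\end{definition}

Given a rule system, let $M$ be an integer that is at least $w(\I)^2$, at least the number of rules, and larger than a suitable absolute constant. Add \emph{dummy} items of weight one, which occur in no rule, until the total weight is $M$. Put
\[
K=M^{12},\qquad\sigma=M^{36}.
\]
The associated network has the following nodes and edges.
\begin{itemize}
\item Each item $v$ has $K$ \emph{cells} $C_{v,1},\dots,C_{v,K}$. A cell is a clique on $2w_v\sigma$ nodes. Half of these form its \emph{core}, and the other half its \emph{rim}.
\item Each rule $\pi=(Q\to v)$ has $K$ \emph{rule hubs} $(\pi,1),\dots,(\pi,K)$. The hub $(\pi,k)$ is a single node. It is adjacent to all nodes of $C_{v,1},\dots,C_{v,k}$ and to all rim nodes of the items in $Q$.
\item List all cells, beginning with those of $\star$. For each $k$ from $K$ to the number of cells, there is a \emph{master hub} adjacent to all nodes of the first $k$ cells.
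\end{itemize}
This network is connected. It has at most $M^{13}$ cells, $H\le2M^{13}$ hubs, and $N=2M^{49}+H\le M^{50}$ nodes.

The red balls on the rims of an item obstruct every hub that has the item as a premise. Such a hub does not reach the item's cores unless the item is also its conclusion. Each item must therefore be kept healthy at its own expense.

\subsection{From Plays to Policies}

\begin{proposition}\label{prop:upper}
If all weights are at most $\kappa$ and some strict play of cost at most $\kappa$ wins, then $\B^*\le25\sigma\kappa$.
\end{proposition}

\begin{IEEEproof}
Fix $\xi>0$ and consider the $\xi$-system. Call a cell $C$ \emph{clean} if $r_i\le H/|C|$ for all $i\in C$. We use two kinds of treatment.

A \emph{direct treatment} of $C$ gives $4|C|+H$ to one node $i\in C$. It is \emph{charged} when $b_i\ge3|C|$. Here $(Ar)_i\le|C|+H$ always holds. A \emph{hub treatment at level $y\ge1$} gives $6y\sigma+\sigma$ to a hub $i$, and is charged when $b_i\ge6y\sigma$. We use it only while all cells that meet $\N_i'$ are clean, so that $(Ar)_i\le1+M^{13}H\le\sigma$. By~\eqref{eq:charge}, both treatments become charged in finite time.

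A charged direct treatment \emph{guards} its cell. A charged hub at level $y$ guards each cell of size at most $2y\sigma$ that lies in its neighbourhood. For a guarded cell, $x=\max_{i\in C}r_i$ satisfies
\[
\dot x\le\frac{|C|x+H}{3|C|}-x,
\]
which is at most $-x/3$ when $x\ge H/|C|$. So the cell becomes clean in finite time. Since these differential inequalities are strict, a collection of clean cells and charged treatments persists if each of the cells is guarded by one of the treatments and each treated hub meets only these cells. The operations below preserve this property.

We represent a supported set $P$ by having all cells of its items clean and, for each $v\in P$, one charged hub $(\pi,K)$ at level $w_v$, where $\pi$ has conclusion $v$ and premises in $P$. This costs at most $7\sigma w(P)$.

To add $v$ by a rule $\pi$ with premises in $P$, do the following for $k=1,\dots,K$. Treat $C_{v,k}$ directly until it is clean, and then charge $(\pi,k)$ at level $w_v$. Afterwards stop the direct treatment and, if $k>1$, the treatment of $(\pi,k-1)$.

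To pass to a supported set $P'\subseteq P$, take the items $v\in P'$ in turn. Charge a hub $(\pi',K)$ with conclusion $v$ and premises in $P'$, and release the old hub of $v$ if it is different. Then release the hubs of $P\setminus P'$ and drop their cells from the collection.

Once $\star\in P$, charge the first master hub at level $\kappa$, and keep only this hub and the cells of $\star$. Proceed through the remaining cells and master hubs as when adding an item. In the end the last master hub guards every cell. The budget used never exceeds $(7+7+9)\sigma\kappa$.

It remains to cure the hubs. For each item $v$, give $\sigma/M+2H$ to one node of $C_{v,1}$, at a total cost of at most $2\sigma$. These nodes have $(Ar)_i\le2H$, so they reach $b_i\ge\sigma/M$. Every hub is adjacent to one of them. Let $\Theta$ be the maximum of $r_i$ over hubs and of $|C|r_i/H$ over cells $C$ and $i\in C$. A cell node has $|C|s_i^\xi/H\le2\Theta/3$, and a hub has $s_i^\xi\le(1+M^{13}H)\Theta M/\sigma\le2\Theta/3$. Thus $\dot\Theta\le-\Theta/3$ and $r\to0$.
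\end{IEEEproof}

The final allocation in this proof maintains a healthy network whether or not the game can be won. The obstacle that we establish next lies in reaching that state.

\subsection{From Policies to Plays}

By the \emph{heavy initialization} we mean $R_i=N^5$ and $B_i=1$ for all $i$.

\begin{proposition}\label{prop:lower}
Let $0<\Lambda\le M$, and let $k$ be a positive integer or $\infty$. Suppose that no play of cost at most $700\Lambda\ln M$ wins in at most $k$ steps. Then, from the heavy initialization, every policy with budget $\Lambda\sigma$ has $\tI_n\ge1-3/\sqrt M$ for all $n\le2^k$.
\end{proposition}

\begin{IEEEproof}
Let $\xi=1/4$, $\nu=N^5$ and $\tau=6\ln M$. Here $C_\nu\le N$, so by Lemma~\ref{lma:track}, \eqref{eq:track} holds for all $t$ with probability at least $1-1/N$. On this event, comparison shows that $s(t)$ is at least $s^\xi$ evaluated along the $\xi$-system with the realized control. Since $n(k\tau)\ge2^k$, it suffices to prove that every solution of the $\xi$-system from $(\one,0)$ with budget $\Lambda\sigma$ satisfies
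\begin{equation}\label{eq:goal}
\frac1N\sum_is_i^\xi\ge1-\frac2{\sqrt M}\qquad(0\le t\le k\tau).
\end{equation}

\emph{Locked hubs.} Let $P_j$ be the set of items for which the sum of $r_i(j\tau)$ over all their rim nodes is less than $\sigma M^9$. Then $P_0=\emptyset$. Fix a window $[j\tau,(j+1)\tau]$, and suppose that $\star\notin P_0\cup\dots\cup P_j$. Call a hub \emph{locked} if it is a master hub or if its rule has a premise outside $P_j$. By~\eqref{eq:decay} and $e^\tau=M^6$, a locked hub has $(Ar)_i\ge\sigma M^3$ throughout the window, and hence $1-s_i^\xi\le2/M^2$. The sum $\ell$ of $b_i$ over locked hubs therefore satisfies
\begin{equation}\label{eq:lock}
\dot\ell\le2\sigma/M-\ell .
\end{equation}
As $\ell(j\tau)\le\sigma M$, we have $\ell\le3\sigma/M$ in the second half of the window. The last master hub has been locked since time zero, so it has $r_i\ge1/2$. It is adjacent to every cell node.

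\emph{Quiet cells.} Let $\hat b_i$ be the maximum of $b_i$ over the window. It is at most $b_i(j\tau)$ plus the integral of $\beta_i$ over the window, so
\begin{equation}\label{eq:peak}
\sum_i\hat b_i\le(1+\tau)\Lambda\sigma\le7\Lambda\sigma\ln M .
\end{equation}
Call a cell $C$ \emph{quiet} if $\sum_{i\in C}\hat b_i\le\sigma/M$. All but at most $M^3$ cells are quiet.

\emph{Reinfection.} Let $m_v$ be the sum of $\hat b_i$ over unlocked rule hubs with conclusion $v$. We claim that
\begin{equation}\label{eq:pay}
v\in P_{j+1}\quad\Longrightarrow\quad m_v>\sigma w_v/100 .
\end{equation}
Suppose that $m_v\le q/100$, where $q=\sigma w_v\le M^{37}$, and consider a quiet cell of $v$. Its $q$ core nodes have the same set $\N_i'$, so they share one value $x$ of $r_i$. In the second half of the window they satisfy
\[
(Ar)_i-\xi\ge qx+\frac14,\qquad (Ab)_i+\xi\le\frac q{100}+\frac{4\sigma}M+\frac14\le\frac q{50}.
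\]
Hence $y=x+1/(4q)$ obeys
\begin{equation}\label{eq:regrow}
\dot y\ge\frac{y}{y+1/50}-y\ge24y\qquad\text{whenever }y\le1/50 .
\end{equation}
Since $y\ge M^{-37}/4$, it reaches $1/50$ within time $2\ln M$ and stays at least $1/50$. The second half of the window has length $3\ln M$, so $x\ge1/100$ during its last unit of time.

During that unit, each rim node of the cell has $s_i^\xi\ge\psi(\sigma/100,\sigma M+1)\ge1/(200M)$, wherever the black balls are placed. It ends the window with $r_i\ge1/(400M)$. At least $K/2$ cells of $v$ are quiet, so the sum over the rims of $v$ is at least $\sigma M^{11}/800\ge\sigma M^9$. This proves~\eqref{eq:pay}.

\emph{The play.} By~\eqref{eq:pay}, each $v\in P_{j+1}$ is the conclusion of an unlocked hub, so $P_{j+1}\subseteq\Gamma(P_j)$. Each rule hub has only one conclusion, so~\eqref{eq:peak} and~\eqref{eq:pay} give $w(P_{j+1})\le700\Lambda\ln M$. Thus, up to and including the first appearance of $\star$, the sets $P_j$ form a play of at most this cost. By hypothesis, $\star\notin P_j$ for all $j\le k$.

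\emph{The infection rate.} The master hubs are therefore locked on $[0,k\tau]$. As in~\eqref{eq:lock}, the sum of their $b_i$ never exceeds $2\sigma/M$ there. Fix $t\le k\tau$, and define quiet cells using the interval $[(t-\tau)_+,t]$. Again all but $M^3$ cells are quiet. All nodes of a dummy cell have the same set $\N_i'$, and its only hubs are master hubs. In a quiet dummy cell, $(Ab)_i+\xi\le4\sigma/M$ on the whole interval. By~\eqref{eq:regrow}, we get $y(t)\ge1/50$; for $t<\tau$ we use $y(0)\ge1$. So its nodes have
\[
s_i^\xi\ge\psi(\sigma/50,4\sigma/M)\ge1-200/M
\]
at time $t$. These cells contain at least $2\sigma((M-\sqrt M)K-M^3)$ of the $N=2\sigma MK+H$ nodes, which gives~\eqref{eq:goal}.
\end{IEEEproof}

\section{Hardness of Curing}\label{sec:hardness}

\subsection{Encoding a Computation}

We now build rule systems in which even a large surplus of budget does not allow a computation to be bypassed. For $f:\{0,1\}^m\to\{0,1\}^m$, let $k_f$ be the least $k$ with $f^k(0^m)=1^m$, and let $k_f=\infty$ if there is none.

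\begin{lemma}\label{lma:code}
There is an absolute integer $C_0\ge1$ with the following property. Given an integer $g\ge\max\{m,2\}$ and a Boolean circuit of size at most $g$ for $f$, one can construct, in time polynomial in $g$, a rule system and an integer $\kappa$ such that $\max_vw_v\le\kappa\le w(\I)\le g^{C_0}$, there are at most $g^{C_0}$ rules, and:
\begin{enumerate}
\item[(a)] if $k_f<\infty$, then some strict play of cost at most $\kappa$ wins;
\item[(b)] no play of cost at most $g\kappa$ wins in at most $k_f$ steps.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{The code.} Let $\ell=12g+1$, and choose a prime $p$ with $\ell^2m<p\le2\ell^2m$. For $x\in\{0,1\}^m$ and $j\in\mathbb F_p$, let $h_j(x)=\sum_{i=1}^mx_ij^{i-1}\in\mathbb F_p$. Two distinct words have the same value of $h_j$ for fewer than $m$ values of $j$. Put $U=\mathbb F_p^2\times\{1,\dots,m\}\times\{0,1\}$ and
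\[
E(x)=\{(j,h_j(x),i,x_i):j\in\mathbb F_p,\ 1\le i\le m\}\subseteq U .
\]
Thus $|E(x)|=pm$. Let $E^+(x)$ consist of $E(x)\cup E(f(x))$, together with $\star$ if $x=1^m$.

The \emph{buckets} of $X\subseteq U$ are the sets $X_{j,h}=\{(i,y):(j,h,i,y)\in X\}$. A bucket is \emph{full} if it contains a pair $(i,y)$ for every $i$. For each $u\in U\cup\{\star\}$ there is a monotone circuit $\chi_u$ of polynomial size that rejects all buckets that are not full, and accepts the bucket $\{(i,x_i):1\le i\le m\}$ exactly when $u\in E^+(x)$. To obtain it, take a circuit for the last condition and push its negations to the inputs. Read the literals $x_i$ and $\neg x_i$ as the presence of $(i,1)$ and $(i,0)$, and take the conjunction with the test for fullness. Define the monotone map
\[
F(X)=E(0^m)\cup\{u:\text{ for every }j\text{ there is an }h\text{ with }\chi_u(X_{j,h})=1\}.
\]
It has two properties.
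\begin{enumerate}
\item[(F1)] If $E(x)\subseteq X$, then $E^+(x)\subseteq F(X)$.
\item[(F2)] If $|X|\le3gpm$ and $X\subseteq\bigcup_{x\in\mathcal C}E(x)$ with $|\mathcal C|\le\ell$, then $F(X)\subseteq E(0^m)\cup\bigcup_{x\in\mathcal C'}E^+(x)$ for some $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\le6g$.
\end{enumerate}
The first follows from monotonicity. For the second, $X$ has at most $3gp$ full buckets, so fewer than $p/2$ values of $j$ have more than $6g$ of them. Also, $h_j$ fails to be injective on $\mathcal C$ for at most $\binom\ell2m<p/2$ values of $j$. Fix a $j$ with neither defect. Each full bucket $X_{j,h}$ then equals $\{(i,x_i):1\le i\le m\}$ for a single $x\in\mathcal C$. Let $\mathcal C'$ be the set of these words. If $u\in F(X)\setminus E(0^m)$, then $\chi_u$ accepts one of these buckets, and (F2) follows.

\emph{The rules.} Compute $F$ by a circuit of AND and OR gates of polynomial size, where constants are gates without inputs. By inserting identity gates, arrange it in layers $0,\dots,D$, with $D\ge1$, so that each gate reads only the preceding layer. Layer $0$ is $U$, and layer $D$ has one gate for each element of $U\cup\{\star\}$. Identify each of these output gates with its element. The items are then the elements of $U\cup\{\star\}$ and the gates in layers $1,\dots,D-1$.

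An AND gate $v$ with input set $Q$ gives the rule $Q\to v$. An OR gate $v$ gives a rule $\{v'\}\to v$ for each input $v'$. Items outside $U$ have weight one. If there are $W$ of them, each item of $U$ has weight $W$. Put $\kappa=3pmW\le|U|W$. All sizes are polynomial in $g$.

\emph{Proof of (a).} Let $\overline X$ consist of $X\subseteq U$ and the gates in layers $1,\dots,D-1$ that are true on input $X$. Then $F(X)\subseteq\Gamma(\overline X)$, and $\overline X$ is supported if $X\subseteq F(X)$. A strict play reaches $\overline\emptyset$ by adding gates layer by layer. If $X\subseteq F(X)$ and $u\in F(X)\cap U$, it passes from $\overline X$ to $\overline{X\cup\{u\}}$ by adding $u$ and then the newly true gates. It thus reaches $\overline{E(0^m)}$. By (F1), it can pass from $\overline{E(x)}$ to $\overline{E(x)\cup E(f(x))}$, and then to the supported subset $\overline{E(f(x))}$. On reaching $x=1^m$ it adds $\star$. The cost is at most $2pmW+W\le\kappa$.

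\emph{Proof of (b).} Take a play of cost at most $g\kappa$, and set $P_t=\emptyset$ for $t<0$. Then $|P_t\cap U|\le3gpm$. Following the layers of the circuit gives
\[
P_t\cap(U\cup\{\star\})\subseteq F(P_{t-D}\cap U).
\]
Since $2\cdot6g+1=\ell$, induction with (F2) shows that $P_t\cap U$ is covered by at most $\ell$ of the sets $E(f^i(0^m))$ with $0\le i\le t$. If $\star\in P_t$, then (F2) gives $f^i(0^m)=1^m$ for some $i\le t-D$. Hence $t>k_f$.
\end{IEEEproof}

\subsection{Complexity of the Curing Problem}

We can now prove the main result.

\begin{theorem}\longthmtitle{PSPACE-Completeness with a Polynomial Gap}\label{thm:main}
There is an absolute constant $c>0$ for which the following promise problem is PSPACE-complete. Given a connected network $\G$ with $N$ nodes and unit infection parameters, and a positive integer $\B$, distinguish between these cases:
\begin{enumerate}
\item[(Y)] from every initialization, some policy with budget $\B$ eradicates the infection;
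\item[(N)] from the heavy initialization, every policy with budget $N^c\B$ has $\tI_n\ge1-N^{-c}$ for all $n$.
\end{enumerate}
In particular, approximating $\B^*(\G)$ within a factor $N^{c'}$ is PSPACE-hard for every fixed $0<c'<c/2$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:threshold}, (Y) implies $\B^*\le\B$, and (N) implies $\B^*\ge N^c\B$. Hence the problem is in PSPACE, and its hardness implies the last claim.

Deciding whether $k_f<\infty$, for $f$ given by a circuit, is PSPACE-hard. Indeed, $f$ can be the transition map of a polynomial-space machine, with its initial and unique accepting configurations named $0^m$ and $1^m$~\cite{AB}. Given such a circuit, let $g$ be the maximum of $m$, the circuit size and a large absolute constant. Apply Lemma~\ref{lma:code}, and build the network of Section~\ref{sec:networks} with $M=g^{2C_0}$. This takes polynomial time. Set
\[
\B=26\sigma\kappa,\qquad\Lambda=26\kappa\sqrt g,\qquad c=\frac1{200C_0}.
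\]
Since $N\le M^{50}$, we have $N^c\le\sqrt g$. As $g$ is large,
\begin{equation}\label{eq:params}
N^c\B\le\Lambda\sigma,\qquad\Lambda\le M,\qquad700\Lambda\ln M\le g\kappa,\qquad3/\sqrt M\le N^{-c}.
\end{equation}
If $k_f<\infty$, then Lemma~\ref{lma:code}(a) and Proposition~\ref{prop:upper} give $\B^*<\B$, and (Y) follows from Theorem~\ref{thm:threshold}. If $k_f=\infty$, then Lemma~\ref{lma:code}(b), Proposition~\ref{prop:lower} and~\eqref{eq:params} give (N).
\end{IEEEproof}

\subsection{Unconditional Lower Bounds}

The construction also limits controllers with unbounded computing power.

\begin{theorem}\longthmtitle{Slow Curing and Failure of Static Allocations}\label{thm:unconditional}
Let $c$ be the constant in the proof of Theorem~\ref{thm:main}. Each of the following holds for infinitely many connected networks, with unit infection parameters and the heavy initialization.
\begin{enumerate}
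\item[(a)] Every policy with budget $N^c\B^*$ has $\tI_n\ge1-N^{-c}$ for all $n\le2^{2^{N^c}}$.
\item[(b)] Every time-invariant allocation with budget $N^c\B^*$ has $\tI_n\ge1-N^{-c}$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (a), let $f$ add one to an $m$-bit binary counter, and use the network in the proof of Theorem~\ref{thm:main}. Here $k_f=2^m-1$ and $g=O(m)$. So $\B^*<\B$, and $k_f\ge2^{\sqrt g}\ge2^{N^c}$ for large $m$. The claim follows from Lemma~\ref{lma:code}(b), \eqref{eq:params} and Proposition~\ref{prop:lower} with $k=k_f$.

For (b), take items $1,\dots,q$ of weight one, with goal $q$. The rules are $\emptyset\to1$, $\{v\}\to v$ for all $v$, and $\{v\}\to v+1$ for $v<q$. Let $M=q^2$. A strict play of cost two wins, so $\B^*\le50\sigma$.

Consider the proof of Proposition~\ref{prop:lower} for a constant control $\beta$ with budget $q\sigma/200$. Then $\hat b_i\le\beta_i$ in every window. Suppose that the goal appears in some $P_j$. Up to its first appearance the sets $P_j$ form a winning play, and such a play contains every item at some step. By~\eqref{eq:pay}, the hubs with conclusion $v$ receive more than $\sigma/100$ in total, for each of the $q$ items. This exceeds the budget. So the goal never appears, and the last part of that proof gives $\tI_n\ge1-3/q$ for all $n$. Since $N^c\le q^{100c}\le\sqrt q$, the claim follows for large $q$.
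\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For the Polya network contagion process with a common constant infection parameter, we showed that the value of the infinite horizon curing problem is zero above a threshold and positive below it. The threshold depends on the network and not on the initialization. Approximating it within a small power of the network size is PSPACE-complete, although the process is monotone and the one-step proxy problem is convex. This gives a rigorous form to the difficulty anticipated in~\cite{HAG2,HAG4}.

These are worst-case results, and large degrees are needed for a polynomial gap. Indeed, taking $v=e_i$ in~\eqref{eq:form} and summing over $i$ gives $\B^*\ge N/\max_i|\N_i'|$, while $\B^*\le N$. The best exponent in Theorem~\ref{thm:main}, the complexity of finer approximation on bounded-degree networks, and the complexity of curing over a horizon polynomial in $N$ are not determined here.

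\end{document}
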